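# Finding Any Explanation in Group Testing: A Sharp Low-Degree Threshold Below the All-or-Nothing Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study group testing with $k=n^{\theta+o(1)}$ infected individuals among $n$ and $m=(c+o(1))k\ln(n/k)$ tests, under the *constant-column* and *Bernoulli* designs. For $c<1/\ln 2\approx1.44$ the infected set is hidden among exponentially many *solutions*, that is, sets of $k$ individuals that would produce the same test results. We ask whether any one of them can be found efficiently.

We identify a new threshold $c_{\rm gr}$, independent of $\theta$, which is about $1.26$ for the constant-column design and $1.39$ for the Bernoulli design. Below it, a greedy algorithm finds a solution. Between $c_{\rm gr}$ and $1/\ln2$, polynomials of degree $o(k)$ succeed with probability $o(1)$. We also show that *typical* solutions are out of reach of such polynomials at every $0<c<1/\ln 2$. Finally, for the associated random set cover problem we determine the leading constant of the smallest cover that low-degree polynomials can find: polylogarithmic degree matches the greedy algorithm, and degree $o(k)$ does no better.

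## 1 Introduction

In group testing, a pooled test is positive exactly when it contains an infected individual. Two standard ways to form the pools are the constant-column design, in which everyone joins the same number of random tests, and the Bernoulli design, in which all memberships are independent. We take $k=n^{\theta+o(1)}$ and $m=(c+o(1))k\ln(n/k)$, with the designs tuned so that about half of the tests are positive.

Both designs have an *all-or-nothing* transition at $c_{\inf}=1/\ln2$. Above it, exhaustive search recovers almost all infected individuals. Below it, no estimator correlates with them. For the Bernoulli design this is due to [TAS20, NZ21]. For the constant-column design it is due to Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik [CGHWZ22], who also found the low-degree detection thresholds of both designs.

The proof in [CGHWZ22] studies the set of *solutions*, the $k$-sets that explain the test results. For $c<c_{\inf}$ there are exponentially many, and almost all are nearly disjoint from the truth. Inference is then impossible, but a computational question remains.

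> *When the test results have exponentially many explanations, can one of them be found efficiently?*

*Our first result* (Theorem 3.1) is that the "nothing" phase splits in two at an explicit constant $c_{\rm gr}<c_{\inf}$. Below $c_{\rm gr}$, a greedy algorithm finds a solution. Above it, polynomials of degree $o(k)$ fail, although a solution always exists.

| Design | Solution found in polynomial time | Every solution is low-degree hard |
|---|---|---|
| Constant-column | $c<c_{\rm gr}\approx1.26$ | $c_{\rm gr}<c<c_{\inf}\approx1.44$ |
| Bernoulli | $c<c_{\rm gr}\approx1.39$ | $c_{\rm gr}<c<c_{\inf}\approx1.44$ |

Unlike $c_{\inf}$, this threshold distinguishes the two designs. Unlike the detection thresholds, it does not depend on $\theta$.

*Our second result* (Theorem 3.2) is that the solutions within reach are never typical. Nearly every member of a uniformly random solution is the sole explanation for about half of its tests. Degree-$o(k)$ polynomials cannot find such a solution at any $0<c<c_{\inf}$, so they cannot sample the posterior.

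*Our third result* (Theorem 3.3) concerns test results that are independent of the design. The task is then a random set cover problem. We determine, to first order, the size of the smallest cover that low-degree polynomials can find.

### 1.1 Relation to Prior Work

**Solutions in group testing.** Iliopoulos and Zadik [IZ21] proposed local search for a solution as a decoder above $c_{\inf}$. Lovig and Zadik [LZ24] proved that a class of such Markov chains fails for small $\theta$, and computed the optimum of the associated maximum coverage problem for small $\theta$ and $c_{\inf}<c<2c_{\inf}$. These works concern recovery of the truth. We know of no earlier algorithmic threshold for finding a solution below $c_{\inf}$.

**Random set cover.** The closest algorithmic work is by Arpino, Dmitriev and Grometto [ADG23]. They show that greedy methods are optimal up to a constant factor on Bernoulli instances, including the regime of logarithmic set sizes that arises here. Our algorithm is a version of their BlockGreedy. We find its leading constant and prove that low-degree polynomials cannot improve on it. The approximation ratio of greedy for maximum coverage on random left-regular graphs is studied in [BCS26].

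**Low-degree lower bounds for search.** We work in the framework of [GJW24, Wei22], which grew out of the overlap gap property [GS17]. From Huang and Sellke [HS25] we take two ideas: following an algorithm along a reversible chain of instances, and obtaining polynomials by truncating a noise-stable function. The branching overlap gap property [HS22] gives exact thresholds for Lipschitz algorithms in spin glasses, and [Sel25] reaches constant degree in pure spherical models. We get an exact threshold up to degree $o(k)$ by a different argument. We divide the covers that beat greedy into boundedly many classes, and show that a slowly moving path within one class is trapped.

**Frozen solutions and sampling.** Our rigid sets are analogous to the frozen cores of random constraint satisfaction problems [AR06, MR13], which have long been conjectured to cause hardness [Zde08]. In the symmetric binary perceptron, El Alaoui and Gamarnik [EG24] proved that stable algorithms cannot sample at any density. Theorem 3.2 shows a similar phenomenon in group testing.

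### Notation

Limits are as $n\to\infty$, and inequalities are asserted for large $n$. Constants may depend on $\theta$, $c$ and the design. "With high probability" (w.h.p.) means with probability $1-o(1)$. We write $L=\ln(n/k)$, and $D_{\rm KL}(z\,\|\,v)$ for the binary relative entropy.

## 2 Getting Started

### 2.1 Group Testing Setup and Objectives

Fix $\theta\in(0,1)$ and $c>0$, and let $k=n^{\theta+o(1)}$ and $m=(c+o(1))kL$. The *column* $X_i\subseteq[m]$ is the set of tests containing individual $i$. The columns are i.i.d., with one of two laws.

**Constant-column design.** $X_i$ is a uniform set of size $\Delta=(c\ln2+o(1))L$. We put $c_0=1/\ln^22$.

**Bernoulli design.** $X_i$ contains each test independently with probability $q$, where $(1-q)^k=1/2$. We put $\Delta=mq=(c\ln2+o(1))L$ and $c_0=2/\ln2$.

We assume $c<c_0$ throughout. In this range, far more than $k$ individuals avoid all negative tests. The set $Y\subseteq[m]$ of positive tests arises in one of two ways.

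- In the **planted model**, the infected set $\sigma$ is a uniform $k$-subset of $[n]$, and $Y=\bigcup_{i\in\sigma}X_i$.
- In the **null model**, $Y$ is a fixed set of size $(1/2+o(1))m$, and we put $\sigma=\emptyset$.

Write $M=|Y|$. Standard concentration gives $M=(1/2+o(1))m$ w.h.p. in the planted model as well.

**Covers and solutions.** A *cover* is a set $S\subseteq[n]$ with $\bigcup_{i\in S}X_i=Y$. A *solution* is a cover of size $k$. A test is *private* to $i$ in $S$ if $i$ is the only member of $S$ that it contains. In the planted model, the posterior law of $\sigma$ is uniform on the solutions.

### 2.2 Search and the Low-Degree Framework

**Degree-$D$ algorithms.** A *degree-$D$ algorithm* is a map $f(X,Y,\xi)\in\mathbb R^n$, with $\xi$ an independent random seed, such that:

- for fixed $(Y,\xi)$, each $f_i$ is a polynomial of degree at most $D$ in the $nm$ membership indicators;
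- $\mathbb E\|f\|^2=O(k)$.

**Finding a set.** The algorithm *$\eta$-finds* $S\subseteq[n]$ if, with at most $\eta k$ exceptions, $f_i\ge2/3$ for $i\in S$ and $f_i\le1/3$ for $i\notin S$.

This follows the rounding convention of [Wei22]. The tolerance $\eta$ only helps the algorithm, and the dependence on $Y$ is unrestricted. Our lower bounds hold with the same proofs when each $f_i$ is a sum of arbitrary functions of $D$ columns. In particular, erasing the columns that meet a negative test costs no degree. As usual, low-degree hardness is evidence, not proof, of hardness for all efficient algorithms.

## 3 Main Results

For $v\in(0,1]$ define the rate functions
$$I^{\rm CC}(z,v)=\ln2+D_{\rm KL}(z\,\|\,v)\quad(v\le z\le1),\qquad I^{\rm B}(z,v)=\frac12+z\ln\frac{2z}{v}-z+\frac v2\quad(z\ge v/2).$$
For smaller $z\ge0$ set them equal to $\ln2$ and $1/2$ respectively, and set $I^{\rm CC}=\infty$ for $z>1$. With $I$ the rate function of the design in question, let
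$$g(v)=\max\Big\{z\ge0: I(z,v)\le\frac1{c\ln2}\Big\},\qquad \Phi(v)=\frac1{2\ln2}\int_0^v\frac{dw}{g(w)},\qquad \kappa(c)=\Phi(1).$$
When a fraction $v$ of the positive tests is still unexplained, a greedy step explains about $g(v)\Delta$ more. So the greedy cover should have size $\kappa(c)k$. Define $c_{\rm gr}$ by
$$\kappa(c_{\rm gr})=1.$$
Appendix B proves that $c_{\rm gr}$ is unique and that $0<c_{\rm gr}<c_{\inf}$. The decimal values quoted above come from numerical integration and are not used in any proof.

All three theorems hold for both designs and every $\theta\in(0,1)$.

### 3.1 Planted Model

**Theorem 3.1.** *Consider the planted model.*

*(a) (Easy) If $c<c_{\rm gr}$, a polynomial-time algorithm outputs a solution w.h.p.*

*(b) (Hard) If $c_{\rm gr}<c<c_{\inf}$, there is $\eta>0$ such that every degree-$o(k)$ algorithm has probability $o(1)$ of $\eta$-finding a solution. For all $c_{\rm gr}<c<c_0$, the same holds for solutions $S$ with $|S\cap\sigma|\le2\eta k$.*

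Thus above $c_{\rm gr}$, a low-degree algorithm can explain the test results only by recovering a constant fraction of the infected individuals. We make no claim about the hardness of recovery above $c_{\inf}$.

Call a solution *$\eta$-typical* if all but $\eta k$ of its members have at least $\Delta/3$ private tests. This can be checked in polynomial time.

**Theorem 3.2.** *Consider the planted model with any $0<c<c_{\inf}$.*

*(a) For every $\eta>0$, a uniformly random solution is $\eta$-typical w.h.p.*

*(b) (Hard) There is $\eta>0$ such that every degree-$o(k)$ algorithm has probability $o(1)$ of $\eta$-finding an $\eta$-typical solution.*

So a sampler whose output is w.h.p. $\eta$-found by such an algorithm has total variation distance $1-o(1)$ from the posterior, w.h.p. over the instance.

### 3.2 Null Model

**Theorem 3.3.** *Consider the null model with $0<c<c_0$, and fix $\varepsilon>0$.*

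*(a) (Easy) A polynomial-time algorithm outputs a cover of size at most $(\kappa(c)+\varepsilon)k$ w.h.p. For every $\eta>0$, an algorithm of degree $(\ln n)^{O(1)}$ $\eta$-finds such a cover w.h.p.*

*(b) (Hard) There is $\eta>0$ such that every degree-$o(k)$ algorithm has probability $o(1)$ of $\eta$-finding a cover of size at most $(\kappa(c)-\varepsilon)k$.*

The exponent in (a) depends on $\varepsilon$ and $\eta$. We prove this matching low-degree upper bound in the null model only.

Deleting the negative tests and their members turns our null model into that of [CGHWZ22]. In the Bernoulli case it is a random set cover instance with $M$ elements, $N$ sets and density $q$, where $Mq/\ln(N/k)\to c/(c_0-c)$. This limit takes every positive value as $c$ varies.

## 4 Background on a Single Column

From now on we condition on $\sigma$ and its columns, and assume $M=(1/2+o(1))m$. The remaining columns are still i.i.d., and
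$$k\Delta/M\to2\ln2\in(1,2).\tag{4.1}$$
With $g(0)=0$, the function $g$ is continuous and nondecreasing on $[0,1]$, and $1/g$ is integrable (Appendix B).

Fix a constant $C_0\ge1$ such that a column has more than $C_0\Delta$ tests with probability at most $n^{-2}$. Call a column *admissible* if it is contained in $Y$ and has at most $C_0\Delta$ tests. W.h.p. no column violates the size bound, and then every member of every cover is admissible.

For an indexed family $A$ of columns, let
$$U(A)=Y\setminus\bigcup_{i\in A}X_i,\qquad v(A)=|U(A)|/M.$$
If $A$ consists of admissible columns and $A'\subseteq A$, then (4.1) gives
$$0\le v(A')-v(A)\le2C_0|A\setminus A'|/k.\tag{4.2}$$

For $U\subseteq Y$, let $p(U,z)$ be the probability that a random column is admissible and has at least $z\Delta$ tests in $U$.

**Lemma 4.1.**

*(i) For each $\beta>0$ there is $\gamma>0$ such that $p(U,g(|U|/M)+\beta)\le e^{-(1+\gamma)L}$ for all $U\subseteq Y$.*

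*(ii) For each $v\in(0,1]$ and $0<z<g(v)$ there is $\gamma>0$ such that $p(U,z)\ge e^{-(1-\gamma)L}$ whenever $|U|\ge vM$.*

*(iii) There are $w_0,\gamma>0$ such that $p(U,\sqrt w)\ge e^{-(1-\gamma)L}$ whenever $w=|U|/M\in[L^{-2},w_0]$.*

*Proof.* The size bound lowers $p$ by at most $n^{-2}$, so we may ignore it. A column lies in $Y$ with probability $e^{-(I(0,1)+o(1))\Delta}=e^{-(c/c_0+o(1))L}$. Given this, the number of its tests in $U$ is ${\rm Bin}(|U|,q)$, or hypergeometric with $\Delta=o(\sqrt M)$ draws. For fixed $z$, fixed $v>0$ and $|U|=\lceil vM\rceil$, Stirling's formula therefore gives
$$p(U,z)=\exp\big(-(c\ln2\cdot I(z,v)+o(1))L\big).\tag{4.3}$$
Since $p$ increases with $U$, (ii) follows.

For (i), choose $0=v_0<\dots<v_r=1$ with $g(v_j)-g(v_{j-1})\le\beta/2$. If $|U|/M\in[v_{j-1},v_j]$, enlarge $U$ to size $\lceil v_jM\rceil$ and apply (4.3) with $z=g(v_j)+\beta/2$.

For (iii), let $s=\lceil\sqrt w\Delta\rceil$. For small $w_0$ we have $s\le\min\{\Delta/4,|U|/2\}$. A column conditioned to lie in $Y$ has at least $\Delta/4$ tests with probability at least $1/2$, and it is uniform given its size. Listed in random order, its first $s$ tests all lie in $U$ with probability at least $(w/2)^s$. Finally,
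$$s\ln(2/w)\le\sqrt w\ln(2/w)\Delta+O(\ln L)\le\tfrac12(1-c/c_0)L$$
if $w_0$ is small. ∎

## 5 Proof Roadmap for the Lower Bounds

### 5.1 Rigid Sets

A family $R$ of admissible columns is *$\beta$-rigid* if every member has at least $(g(v(R))+\beta)\Delta$ private tests in $R$. Each member then contributes more than a greedy replacement would. Any cover that beats greedy contains a large rigid set.

**Lemma 5.1.** *For every $\varepsilon>0$ there are $\alpha,\beta,\rho>0$ such that every family $S$ of admissible columns with $|S|\le(\kappa(c)-\varepsilon)k$ and $v(S)\le\alpha$ contains a $\beta$-rigid set of size at least $\rho k$.*

*Proof.* Let $\Phi_\beta(v)=\frac1{2\ln2}\int_0^v\frac{dw}{g(w)+\beta}$. Choose $\alpha,\beta>0$ with $\Phi_\beta(1)-\Phi_\beta(\alpha)\ge\kappa(c)-\varepsilon/2$.

Starting from $R=S$, repeatedly delete a member with fewer than $(g(v(R))+\beta)\Delta$ private tests. A deletion raises $v(R)$ by less than $(g(v(R))+\beta)\Delta/M$. Since $g$ is nondecreasing, it raises $\Phi_\beta(v(R))$ by at most $\Delta/(2M\ln2)=(1+o(1))/k$.

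The final set $R$ is $\beta$-rigid, and
$$\Phi_\beta(v(R))\le\Phi_\beta(\alpha)+\kappa(c)-\varepsilon+o(1)\le\Phi_\beta(1)-\varepsilon/3.$$
As $\Phi_\beta$ is $(1/\beta)$-Lipschitz, $1-v(R)\ge\beta\varepsilon/3$. Applying (4.2) with $A'=\emptyset$ gives $|R|\ge\beta\varepsilon k/(6C_0)$. ∎

The main step is that low-degree algorithms cannot build rigid sets from uninfected individuals, whatever the value of $c$.

**Proposition 5.2.** *Fix $0<c<c_0$, $\beta>0$ and $x\ge\rho>0$. There is $\eta>0$ with the following property, in either model. Every degree-$o(k)$ algorithm has probability $o(1)$ of $\eta$-finding a set $S$ such that $|S|\le xk$ and $S\setminus\sigma$ contains a $\beta$-rigid set of size at least $\rho k$.*

The conclusion persists when $\eta$ is decreased. We prove the proposition in Section 6.

### 5.2 Proof of Theorems 3.1(b), 3.2 and 3.3(b)

Theorem 3.3(b) follows at once from Lemma 5.1 and Proposition 5.2. For the planted model we use the known "nothing" phase.

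**Fact 5.3** ([CGHWZ22, Theorem 3.1] for the constant-column design; [NZ21, Theorem 2] with [CGHWZ22, Lemma 5.1] for the Bernoulli design). *If $c<c_{\inf}$, every estimator $\hat S(X,Y)\subseteq[n]$ satisfies $|\hat S\cap\sigma|=o\big((k|\hat S|)^{1/2}\big)$ w.h.p.*

Suppose $f$ $\eta$-finds a solution $S$ with $|S\cap\sigma|>2\eta k$. Then $\hat S=\{i:f_i\ge2/3\}$ has at most $(1+\eta)k$ members, of which at least $\eta k$ are infected. For $c<c_{\inf}$ this has probability $o(1)$. So in both theorems it suffices to consider solutions with $|S\cap\sigma|\le2\eta k$.

*Proof of Theorem 3.1(b).* Take $\alpha,\beta,\rho$ from Lemma 5.1 with $\varepsilon=\kappa(c)-1>0$. By (4.2), $v(S\setminus\sigma)\le4C_0\eta\le\alpha$ for small $\eta$. Hence $S\setminus\sigma$ contains a $\beta$-rigid set of size at least $\rho k$, and Proposition 5.2 applies. ∎

*Proof of Theorem 3.2.* Jointly with $(X,Y)$, a uniform solution has the same law as $\sigma$. For $i\in\sigma$, the column $X_i$ is independent of the union of the other infected columns, which has size $(1/2+o(1))m$ w.h.p. So $i$ has $(1/2+o(1))\Delta$ private tests w.h.p., and Markov's inequality gives (a).

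For (b), let $S$ be $\eta$-typical, and let $R$ consist of the members of $S\setminus\sigma$ with at least $\Delta/3$ private tests in $S$. Then $|R|\ge(1-3\eta)k$ and $v(R)\le6C_0\eta$. For small $\eta$ we have $|R|\ge k/2$ and $g(v(R))\le1/6$. Thus $R$ is $\frac16$-rigid, and Proposition 5.2 applies. ∎

## 6 Remaining Proofs from Section 5: Trapping a Stable Algorithm

We resample the uninfected columns slowly, until they have been renewed many times. A low-degree algorithm has a non-negligible chance of following this process in small steps. We show that its outputs must then all have a large intersection with a single set of $O(k)$ columns. This is incompatible with repeated renewal.

### 6.1 Exceptional Columns and Cores

Rigid sets are not closed under unions, so we first relax the notion. Call a column *$b$-exceptional for $A$* if it is admissible and has at least $(g(v(A))+b)\Delta$ tests in $U(A)$. A family $H$ is a *$(b,J)$-core* if there are $A_1,\dots,A_J\subseteq H$ such that each member of $H$ is $b$-exceptional for some $A_j$. A core remains one when $b$ decreases or $J$ increases.

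Let ${\rm osc}(\delta)=\sup\{g(v')-g(v):0\le v'-v\le2C_0\delta\}$, which tends to $0$ with $\delta$.

**Lemma 6.1.**

*(i) Let $A$ consist of admissible columns, and let $A'\subseteq A$ with $|A\setminus A'|\le\delta k$. A column that is $b$-exceptional for $A$ is $(b-{\rm osc}(\delta))$-exceptional for $A'$.*

*(ii) Deleting at most $\delta k$ members of a $(b,J)$-core leaves a $(b-{\rm osc}(\delta),J)$-core.*

*(iii) The union of two $(b,J)$-cores is a $(b,2J)$-core.*

*Proof.* For (i), $U(A')\supseteq U(A)$, and $g(v(A'))\le g(v(A))+{\rm osc}(\delta)$ by (4.2). For (ii), apply (i) to each $A_j$. For (iii), concatenate the two lists of sets $A_j$. ∎

Given $x,\beta,\rho$ as in Proposition 5.2, choose $\delta\in(0,\rho]$ with ${\rm osc}(\delta)\le\beta/4$, and put
$$h=\lceil4x/\delta\rceil,\qquad \beta_\ell=\frac{3\beta}4-\frac{\ell\beta}{4h},\qquad J_\ell=2^\ell\lceil2x/\delta\rceil\qquad(0\le\ell\le h).$$
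Then choose $\delta'\in(0,\delta/4]$ with ${\rm osc}(\delta')\le\beta/(4h)$, and set $\eta=\delta'/4$.

Let $\mu_\ell(S)$ be the largest size of a $(\beta_\ell,J_\ell)$-core contained in $S$. For $\ell<h$, call $S$ *$\ell$-regular* if
$$\mu_\ell(S)\ge\rho k\qquad\text{and}\qquad\mu_{\ell+1}(S)\le\mu_\ell(S)+\delta k/4.$$
This property depends only on $Y$ and the columns in $S$.

**Lemma 6.2.** *If $|S|\le xk$ and $S$ contains a $\beta$-rigid set $R$ with $|R|\ge\rho k$, then $S$ is $\ell$-regular for some $\ell<h$.*

*Proof.* Partition $R$ into $J_0$ parts $B_j$ of size at most $\delta k$, and let $A_j=R\setminus B_j$. The private tests of a member of $B_j$ lie in $U(A_j)$, and $g(v(A_j))\le g(v(R))+\beta/4$. So $R$ is a $(\beta_0,J_0)$-core. Hence
$$\rho k\le\mu_0(S)\le\dots\le\mu_h(S)\le xk,$$
and one of the $h$ increments is at most $xk/h\le\delta k/4$. ∎

### 6.2 Closed Sets

Consider a *pool* of i.i.d. columns, and put $\zeta=\delta/(4J_h)$. A subset $Z$ of the pool is *closed* if, for every $A\subseteq Z$, fewer than $\zeta k$ pool columns outside $Z$ are $(\beta/4)$-exceptional for $A$.

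**Lemma 6.3.** *There is a constant $K$ such that the following holds for every constant $B$. In a pool of at most $Bn$ columns, with probability at least $1-e^{-k}$, every subset of size at most $xk$ lies in a closed set of size at most $Kk$.*

It will matter that $K$ does not depend on $B$.

*Proof.* Take $\gamma$ from Lemma 4.1(i) for $\beta/4$. Let $s=\lceil\zeta k\rceil$ and $r=\lceil(x+1)/(\gamma\zeta)\rceil$.

Start from a set $Z_0$ of size at most $xk$. If $Z_{j-1}$ is not closed, there are $A_j\subseteq Z_{j-1}$ and a set $B_j$ of $s$ columns outside $Z_{j-1}$ that are all $(\beta/4)$-exceptional for $A_j$. Put $Z_j=Z_{j-1}\cup B_j$. We bound the probability that this can continue for $r$ steps.

As index sets, $Z_0$ has at most $e^{(x+o(1))kL}$ choices, each $B_j$ has at most $e^{(1+o(1))sL}$, and each $A_j$ has at most $2^{xk+rs}=e^{o(kL)}$. The constant $B$ enters only the $o(1)$ terms. For fixed index sets, the columns of $B_j$ are independent of those of $Z_{j-1}$. So they are all exceptional with conditional probability at most $e^{-(1+\gamma)sL}$. The union bound gives
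$$\exp\big((x-\gamma r\zeta+o(1))kL\big)\le e^{-k}.$$
Outside this event the process always stops in fewer than $r$ steps, so $K=x+2r\zeta$ works. ∎

The next lemma is deterministic.

**Lemma 6.4.** *Let $S_0,\dots,S_T$ be subsets of the pool that are $\ell$-regular for the same $\ell$, with $|S_{t+1}\setminus S_t|\le\delta'k$ for all $t$. If $Z\supseteq S_0$ is closed, then $|S_t\cap Z|\ge\rho k/2$ for all $t$.*

*Proof.* Let $H_t$ be a largest $(\beta_\ell,J_\ell)$-core in $S_t$. Since $|H_t|\ge\rho k$ and $\delta\le\rho$, it suffices to prove by induction that
$$|H_t\setminus Z|\le\delta k/4.\tag{6.1}$$
This is clear for $t=0$. Assume it for $t$.

We first show that the core moves only a little. By Lemma 6.1(ii), $H_{t+1}\cap S_t$ is a $(\beta_{\ell+1},J_\ell)$-core. By Lemma 6.1(iii), its union with $H_t$ is a $(\beta_{\ell+1},J_{\ell+1})$-core inside $S_t$. Regularity of $S_t$ therefore gives $|(H_{t+1}\cap S_t)\setminus H_t|\le\delta k/4$. Consequently,
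$$|H_{t+1}\setminus Z|\le|S_{t+1}\setminus S_t|+|(H_{t+1}\cap S_t)\setminus H_t|+|H_t\setminus Z|\le\delta k.$$

We now use closedness to improve this bound. Let $A_1,\dots,A_{J_\ell}$ witness that $H_{t+1}$ is a core. Each $A_j$ has at most $\delta k$ members outside $Z$. Since $\beta_\ell\ge\beta/2$, Lemma 6.1(i) shows that every member of $H_{t+1}$ is $(\beta/4)$-exceptional for one of the sets $A_j\cap Z$. As $Z$ is closed,
$$|H_{t+1}\setminus Z|\le J_\ell\zeta k\le\delta k/4.$$
This is (6.1) for $t+1$. ∎

### 6.3 Proof of Proposition 5.2

Suppose an algorithm of degree $1\le D=o(k)$ succeeds with probability bounded away from zero along a subsequence.

**Fixing the class.** By Markov's inequality and averaging, we can fix the seed, $\sigma$ and the infected columns so that three things hold: $M=(1/2+o(1))m$, the conditional success probability is bounded away from zero, and conditionally $\mathbb E\|f\|^2\le Ck$ for a constant $C$. Now $f$ is a degree-$D$ polynomial in the uninfected columns, which we denote by $X$.

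By Lemma 6.2 there are a level $\ell<h$ and a constant $p>0$ such that the following event $\mathcal G$ has probability at least $p$: the algorithm $\eta$-finds a set $S$ with $|S|\le xk$ for which $S\setminus\sigma$ is $\ell$-regular. For $X\in\mathcal G$, fix such a set and write $S(X)=S\setminus\sigma$. Otherwise put $S(X)=\emptyset$.

**One step.** Obtain $X'$ from $X$ by resampling each column independently with probability $\tau=\tau_0/D$, where $\tau_0$ is a small constant. Call the step *good* if $X,X'\in\mathcal G$ and
$$|S(X)\triangle S(X')|+\#\{i\in S(X)\cap S(X'): i\text{ was resampled}\}\le\delta'k.\tag{6.2}$$
By Fact A.1, $\Pr(X,X'\in\mathcal G)\ge p^2$ and $\mathbb E\|f(X)-f(X')\|^2\le2\tau_0Ck$.

When $X,X'\in\mathcal G$, the first term of (6.2) is at most $2\eta k+9\|f(X)-f(X')\|^2$. The second term has mean at most $\tau_0xk$. Since $2\eta=\delta'/2$, Markov's inequality gives
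$$\Pr(\text{good})\ge p^2-2(18C+x)\tau_0/\delta'\ge p^2/2$$
for small $\tau_0$.

**Many steps.** Iterate to obtain a stationary chain $X^0,\dots,X^T$. Let $\pi$ be the law of $X$, and on its support define
$$W(y,y')=\frac{\Pr(X=y,\ X'=y',\ \text{good})}{\sqrt{\pi(y)\pi(y')}}.$$
This matrix is nonnegative and symmetric. By Fact A.2, applied to its $T$-th power,
$$\Pr(\text{all }T\text{ steps are good})=\langle\sqrt\pi,W^{T}\sqrt\pi\rangle\ge(p^2/2)^T.\tag{6.3}$$
Take $K$ from Lemma 6.3 and fix an integer $r>4K/\rho$. Put $T_0=\lceil\tau^{-1}\ln(4rx/\rho)\rceil$ and $T=rT_0$. Then $\tau T=\Theta(1)$ and $T=O(D)$, so the probability in (6.3) is $e^{-o(k)}$.

**The contradiction.** Let the pool consist of all columns drawn along the chain, with separate draws counted as separate members. Let $S_t$ be the set of pool columns held at time $t$ by the individuals in $S(X^t)$. Each of the following fails with probability $e^{-\Omega(k)}$.

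1. *The pool has at most $(1+2\tau T)n$ members.* This is a Chernoff bound.
2. *The conclusion of Lemma 6.3 holds.* Given the resampling times, the pool is i.i.d., so the lemma applies whenever item 1 holds.
3. *For $1\le j<j'\le r$ we have $|S_{jT_0}\cap S_{j'T_0}|\le\rho k/(2r)$.* Given the past, each member of $S_{jT_0}$ independently escapes resampling for $T_0$ steps with probability at most $\rho/(4rx)$. The expected number that escape is at most $\rho k/(4r)$, and a Chernoff bound applies.

So with positive probability all three hold and all steps are good. By (6.2), we then have $|S_{t+1}\setminus S_t|\le\delta'k$ for all $t$. Choose a closed $Z\supseteq S_0$ with $|Z|\le Kk$. Lemma 6.4 and item 3 give
$$|Z|\ge\Big|\bigcup_{j=1}^r(S_{jT_0}\cap Z)\Big|\ge r\cdot\frac{\rho k}2-\binom r2\frac{\rho k}{2r}\ge\frac{r\rho k}4>Kk,$$
a contradiction. ∎

## 7 Upper Bounds: Proof of Theorems 3.1(a) and 3.3(a)

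### 7.1 The Greedy Algorithm

Given a set $U\subseteq Y$ and a sequence of disjoint blocks of individuals, the algorithm visits the blocks in order. From each it selects an admissible column with the most tests in $U$, if there is one, and removes these tests from $U$.

**Lemma 7.1.** *Fix $v\in(0,1]$ and $\varepsilon>0$, and let $|U|\le vM+1$. Suppose there are $\lceil(\Phi(v)+\varepsilon)k\rceil$ blocks. Each contains $\Omega(n/k)$ random columns, independent of each other and of $U$, and possibly some fixed columns. Then w.h.p. at most $M/L^2=o(k)$ tests of $U$ remain at the end.*

*Proof.* An event that has probability at least $e^{-(1-\gamma)L}$ for one column occurs within a block, except with probability $\exp(-n^{\Omega(1)})$. The current block is independent of the current $U$. So w.h.p. every step achieves the gain that we invoke below from Lemma 4.1(ii) or (iii).

Choose $0<v_0<\min\{v,w_0\}$ with $2\sqrt{v_0}<\varepsilon/3$. Choose $v_0<v_1<\dots<v_r=v$ and $0<z_j<g(v_{j-1})$ such that
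$$\sum_{j=1}^r\frac{v_j-v_{j-1}}{2z_j\ln2}\le\Phi(v)+\frac\varepsilon3.$$
While $|U|\ge v_{j-1}M$, each step removes at least $z_j\Delta$ tests. By (4.1), the fraction $w=|U|/M$ falls below $v_0$ within $(\Phi(v)+\varepsilon/3+o(1))k$ steps.

After that, as long as $w\ge L^{-2}$, each step lowers $w$ by at least $\sqrt w\Delta/M$. It therefore lowers $\sqrt w$ by at least $\Delta/(2M)\ge1/(2k)$. This phase takes at most $2\sqrt{v_0}k+1$ steps. ∎

For the polynomial-time claims, split $[n]$ into $\lceil(\kappa(c)+\varepsilon/2)k\rceil$ nearly equal blocks and start from $U=Y$. W.h.p. each block has at most $\ln n$ infected members, so Lemma 7.1 applies.

For each of the $o(k)$ remaining tests, add a column that contains it and lies in $Y$. In the planted model such a column exists because the test is positive. In the null model, Lemma 4.1(ii) and symmetry show that a random column is admissible and contains a given test of $Y$ with probability at least $e^{-(1-\gamma)L}/M=n^{-1+\Omega(1)}$. So w.h.p. every test has such a column.

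The resulting cover has size at most $(\kappa(c)+\varepsilon)k$. If $c<c_{\rm gr}$, this is less than $k$ for small $\varepsilon$. In the planted model at least $k$ columns lie in $Y$, so the cover can be padded to a solution. This proves Theorem 3.1(a) and the first claim of Theorem 3.3(a).

### 7.2 Polynomial Approximation

We now work in the null model. We run greedy in boundedly many rounds, show that the output is noise stable, and truncate it. We may assume $\eta<\varepsilon/2$.

**The rounds.** Choose $v_*\in(0,1)$ with $\Phi(v_*)<\eta/4$, and $a\in(0,1)$ with $\frac{1+a}{1-a}\kappa(c)<\kappa(c)+\varepsilon/2$. For a large constant $r$, put
$$d=\frac{1-v_*}r,\qquad v_j=1-jd,\qquad z_j=(1-a)g(v_{j-1}),\qquad s_j=\Big\lceil\frac{(1+a)dk}{2z_j\ln2}\Big\rceil.$$
Since $g$ is nondecreasing, $\sum_js_j\le(\kappa(c)+\varepsilon/2)k$.

Split half of the individuals into $r$ nearly equal blocks, and set $U_0=Y$. Round $j=1,\dots,r$ proceeds as follows.

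1. Let $Q_j$ be the set of individuals in block $j$ whose columns are admissible and have at least $z_j\Delta$ tests in $U_{j-1}$.
2. Let $S_j$ consist of the first $s_j$ members of $Q_j$.
3. Remove the tests of $S_j$ from $U_{j-1}$. Pad the result to size $\lceil v_jM\rceil$ with the lowest-numbered other tests of $Y$, and call it $U_j$.

The round *fails* if $|Q_j|<s_j$, or if more than $\lceil v_jM\rceil$ tests remain before padding. Let $F(X)$ be the indicator vector of $\bigcup_jS_j$, or $0$ if some round fails.

**Success.** Condition on the earlier blocks. By Lemma 4.1(ii) and a Chernoff bound, $|Q_j|\ge s_j$ except with probability $e^{-\Omega(k)}$. Given $Q_j$, the selected columns are i.i.d. By symmetry, each contains a given test of $U_{j-1}$ with probability between
$$z_j\Delta/|U_{j-1}|\qquad\text{and}\qquad C_0\Delta/|U_{j-1}|.\tag{7.1}$$
The expected number of remaining tests, divided by $M$, is therefore at most
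$$v_{j-1}e^{-(1+a)d/v_{j-1}}+o(1)\le v_j-ad+2d^2/v_*+o(1).$$
For large $r$ this is below $v_j-ad/2$. By McDiarmid's inequality, the round fails with probability $e^{-\Omega(k)}$.

The set $U_r$ contains every uncovered test and is independent of the unused half of the individuals. Apply Lemma 7.1 to that half, and finish as in Section 7.1. W.h.p. this extends $\bigcup_jS_j$ to a cover $S$ by adding at most $(\eta/2+o(1))k$ individuals. In particular, $|S|\le(\kappa(c)+\varepsilon)k$.

**Stability.** Let $\tau=L^{-r-1}$. Obtain $X'$ by resampling, independently with probability $\tau$, each membership indicator (Bernoulli design) or each column (constant-column design). Either way, an admissible column changes with probability $O(\tau L)$.

Use primes for the run on $X'$. Let $u_j=|U_j\triangle U_j'|$. Let $e_j$ be $|S_j\triangle S_j'|$ plus the number of members of $S_j\cap S_j'$ whose column changed. Set both to zero if either run has failed by the end of round $j$.

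Condition on the earlier blocks in both runs. A member of $S_j$ belongs to $Q_j'$ unless its column changed or meets $U_{j-1}\setminus U'_{j-1}$. By (7.1), the conditional mean of $|S_j\setminus Q_j'|$ is $O(\tau Lk+u_{j-1})$. The same bound holds for $|S_j'\setminus Q_j|$.

If $\max S_j\le\max S_j'$, then $S_j\cap Q_j'\subseteq S_j'$, and symmetrically in the other case. As $|S_j|=|S_j'|$, it follows that
$$|S_j\triangle S_j'|\le2|S_j\setminus Q_j'|+2|S_j'\setminus Q_j|.$$
Adding or removing one test before padding changes the padded set by at most one swap. Hence
$$\mathbb Ee_j=O(\tau Lk+\mathbb Eu_{j-1}),\qquad u_j\le2u_{j-1}+4C_0\Delta e_j.$$
Since $u_0=0$, induction gives $\mathbb Ee_j=O(\tau L^jk)$. Therefore $\mathbb E\|F(X)-F(X')\|^2=o(k)$.

**Truncation.** Take the Efron–Stein decomposition of $F$ with respect to the coordinates just resampled, and let $f=\sum_{|A|\le1/\tau}F_A$. For $|A|>1/\tau$ we have $2(1-(1-\tau)^{|A|})\ge1$. So Fact A.1 gives
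$$\mathbb E\|f-F\|^2\le\mathbb E\|F(X)-F(X')\|^2=o(k),\qquad\mathbb E\|f\|^2\le\mathbb E\|F\|^2=O(k).$$
W.h.p. only $o(k)$ coordinates have $|f_i-F_i|>1/3$, and then $f$ $\eta$-finds $S$.

In the Bernoulli design, $f$ has degree at most $1/\tau$. In the constant-column design, the indicator that a column equals a given $\Delta$-set is a monomial of degree $\Delta$, so $f$ has degree at most $\Delta/\tau$. Both are $O(L^{r+2})$. This completes the proof of Theorem 3.3(a). ∎

## Appendix A: Tool Box

**Fact A.1** (Efron–Stein decomposition; see [O'D14, Chapter 8]). *A vector-valued function $F$ of independent, finitely supported coordinates has an orthogonal decomposition $F=\sum_AF_A$, where $F_A$ depends only on the coordinates in $A$ and $F_\emptyset=\mathbb EF$. If $F$ is a sum of functions of at most $D$ coordinates each, then $F_A=0$ for $|A|>D$. If $X'$ resamples each coordinate of $X$ independently with probability $\tau$, then*
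$$\mathbb E\langle F(X),F(X')\rangle=\sum_A(1-\tau)^{|A|}\,\mathbb E\|F_A\|^2.$$

**Fact A.2** ([BR65]). *If $W$ is a symmetric matrix with nonnegative entries and $y$ is a unit vector with nonnegative entries, then $\langle y,W^ty\rangle\ge\langle y,Wy\rangle^t$ for every integer $t\ge1$.*

## Appendix B: The Threshold Constants

**Properties of $g$.** Where finite, $I(z,v)$ is jointly continuous and nonincreasing in $v$. As a function of $z$ it is first constant and then strictly increasing. The assumption $c<c_0$ says that $I(0,v)<1/(c\ln2)$. Hence $g$ is positive, continuous and nondecreasing on $(0,1]$.

As $v\to0$, we have $I(z,v)\to\infty$ for fixed $z>0$, while $I(\sqrt v,v)\to I(0,1)$. So $g(v)\to0$, and $g(v)\ge\sqrt v$ for small $v$. In particular, $1/g$ is integrable.

**Existence and uniqueness of $c_{\rm gr}$.** The value $g(v)$ is continuous and nonincreasing in $c$, and strictly decreasing in $c$ for small $v$. Thus $\kappa$ is continuous and strictly increasing. As $c\to0$, it tends to $1/(2\ln2)<1$ in the constant-column design and to $0$ in the Bernoulli design. It remains to show that $\kappa(c_{\inf})>1$.

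With $y=(1+v(e^\lambda-1))/2$, the rate functions are
$$I^{\rm CC}(z,v)=\sup_{\lambda\ge0}\{\lambda z-\ln y\},\qquad I^{\rm B}(z,v)=\sup_{\lambda\ge0}\{\lambda z-(y-1)\}.$$
Since $\ln y\le y-1$, we get $I^{\rm CC}\ge I^{\rm B}$ and so $\kappa^{\rm CC}\ge\kappa^{\rm B}$. It therefore suffices to treat the Bernoulli design.

Put $\varphi(s)=e^s(s-1)+1$ and substitute $e^s=2g(v)/v$. The equation defining $g$ becomes $v\varphi(s)=2/(c\ln2)-1$, which yields
$$\kappa^{\rm B}(c)=\frac1{\ln2}\int_{s_c}^\infty\frac{s\,ds}{\varphi(s)},\qquad\text{where }s_c>0\text{ and }\varphi(s_c)=\frac2{c\ln2}-1.$$
At $c=c_{\inf}$ we have $s_c=1$. By the Cauchy–Schwarz inequality,
$$\int_1^\infty\frac{s\,ds}{\varphi(s)}\ge\frac{\big(\int_1^\infty se^{-7s/4}\,ds\big)^2}{\int_1^\infty s\varphi(s)e^{-7s/2}\,ds}=\frac{(44/49)^2}{36e/125+18/49}>0.70>\ln2.$$
Hence $0<c_{\rm gr}^{\rm CC}\le c_{\rm gr}^{\rm B}<c_{\inf}$.
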